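# Exact forgery of dependences between bounded variables by shifts of a single Brownian path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wens showed that two independent Brownian paths reproduce, with positive probability and up to a prescribed error, the covariance of given bounded continuous functions of two square-integrable random variables. We prove that, for variables in a compact set $K$ and sufficiently regular test functions, superposing the shifts of a single path makes this forgery exact. It holds with probability one and for all joint laws at once, provided the shifts fill an open set of larger volume than $K$. The volume threshold is sharp, and the regularity required is optimal up to a constant in a subpolynomial correction to the Sobolev scale. For variables in an interval of length $r$, the shifted covariances computed from one Brownian record characterize independence almost surely if and only if the record lasts at least $2r$. The theorems hold for fractional Brownian fields of every index and dimension.

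## I. INTRODUCTION AND OVERVIEW

Brownian motion can imitate any continuous trajectory issued from the origin, on a bounded time interval, with positive probability and to any prescribed accuracy. Wens [1] carried this classical forgery theorem of Lévy over to statistics. Given square-integrable real variables $X,Y$, bounded continuous functions $f,g$, and $\varepsilon>0$, he proved that two independent Brownian paths satisfy

$$\big|\operatorname{cov}[B(X),B'(Y)]-\operatorname{cov}[f(X),g(Y)]\big|<\varepsilon \tag{1.1}$$

with positive probability. He deduced that $X$ and $Y$ are independent exactly when the stochastic covariance $\operatorname{cov}[B(X),B'(Y)]$ vanishes almost surely (a.s.).

The root mean square of this quantity is the Brownian covariance, which equals distance covariance up to normalization [2,3]. That theory now covers metric spaces [4], minimal moment conditions [5], and other Gaussian fields [6], always through an average over the whole ensemble of paths. It is also known that one random projection [7], or a few random analytic features [8], a.s. detect an alternative specified in advance. There the exceptional null set depends on the alternative.

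We ask whether a *finite stretch of one path* can forge and detect *all* dependences at once. A single number cannot do so, and we therefore slide the variables along the path and consider $\operatorname{cov}[B(X+s),B(Y+t)]$. For variables in a compact set $K$, the answer is governed by volume.

* If the shifts fill an open set of volume larger than that of $K$, then a.s. every covariance of smooth test functions is *exactly* a weighted integral of the shifted covariances. The weights do not depend on the law of $(X,Y)$.
* If the shifts stay in a compact set of volume smaller than that of the interior of $K$, then a.s. some dependent pair makes all the shifted covariances vanish.

For intervals we also settle the case of equal lengths.

Compared with (1.1), the error becomes zero, the probability becomes one, and one record serves for all laws and all smooth test functions. The price is the superposition of shifts and the restriction to bounded variables. Arbitrary variables, with no moments at all, are covered after compression into a ball. Appendix B recovers (1.1) itself under weaker moment conditions. Our proofs do not use the Markov property and apply to fractional and multiparameter Brownian motion, which were left outside the forgery approach in Ref. [1].

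Single realizations of noise have been used in inverse problems, with an unbounded record [9] or with finitely many unknown coefficients [10]. Here the record is bounded and the unknown is infinite-dimensional. The closest discrete analogue is the smallest singular value of rectangular random Toeplitz matrices [11]. To our knowledge, the volume threshold and the exact forgery are new.

Several of our tools are classical. We use the net argument for tall random matrices [12], Landau's count of time–frequency degrees of freedom [13], a determinant inequality of Szegő type [14], the logarithmic integral [15], and Peetre's maximal function [16]. The case of equal lengths rests on the idea of spectral averaging [17].

## II. MAIN RESULTS

This section states and discusses the results. They are proved in Section III and the appendices.

Fix $d\ge1$ and $0<H<1$. Let $B$ be the continuous centered Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $\langle[B(x)-B(y)]^2\rangle=|x-y|^{2H}$, and put $\beta=H+d/2$. Standard Brownian motion corresponds to $d=1$, $H=1/2$, $\beta=1$. Throughout, $K\subset\mathbb R^d$ is compact and nonempty, $U\subset\mathbb R^d$ is bounded and open, and $|K|$, $|U|$ are their Lebesgue measures. We write $\hat\mu(\lambda)=\int e^{-i\lambda\cdot x}\mu(dx)$.

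### A. Exact forgery of functions

We seek a weight $\phi\in L^2(U)$ such that

$$f(x)=\int_U\phi(s)\,B(x+s)\,ds\qquad\text{for all }x\in K. \tag{2.1}$$

Heuristically, a frequency band of given width offers a number of unknowns proportional to $|U|$ and imposes a number of equations proportional to $|K|$. This suggests the condition $|U|>|K|$. Moreover $B$ has amplitude $|\lambda|^{-\beta}$ at frequency $\lambda$, so $f$ should have about $\beta$ derivatives. Slightly more is needed, because the path is abnormally quiet in some rare bands. For $A>0$ we therefore set

$$\ell(\lambda)=[\log(e+|\lambda|)]^{1/(d+1)},\qquad w_A(\lambda)=(1+|\lambda|)^{-\beta}e^{-A\ell(\lambda)}.$$

Let $\mathcal F_A$ be the Hilbert space of real functions with $\|f\|_A=\|\hat f/w_A\|_2<\infty$. Its elements have integrable Fourier transforms, since $w_A\in L^2$, and are taken continuous. It contains the Sobolev space $W^{\beta+\varepsilon,2}$ for every $\varepsilon>0$.

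**Exact forgery theorem.** *Let $|U|>|K|$. There are a nonrandom $A>0$ and an a.s. finite random $\Gamma$ such that, a.s., every $f\in\mathcal F_A$ satisfies (2.1) with a weight $\phi_f$ that is linear in $f$ and obeys $\|\phi_f\|_{L^2(U)}\le\Gamma\|f\|_A$.*

The correction $\ell$ cannot be replaced by anything of smaller order.

**Optimal regularity theorem.** *Suppose that $K$ has nonempty interior. For every bounded open $U$ there is a nonrandom $a>0$ such that, a.s., some $f\in\mathcal F_a$ has no representation (2.1) with $\phi\in L^2(U)$.*

### B. Exact forgery of statistical dependences

Let $B'$ have the same law as $B$. The two fields may be coupled arbitrarily, and in particular $B'=B$ is allowed. With the paths held fixed, define

$$\Xi(s,t)=\operatorname{cov}[B(X+s),B'(Y+t)].$$

Primes will mark objects built from $B'$.

**Exact forgery theorem of statistical dependences.** *Let $|U|>|K|$ and let $A$ be as above. Almost surely, for all $f,g\in\mathcal F_A$ and all random variables $X,Y$ with values in $K$,*

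$$\operatorname{cov}[f(X),g(Y)]=\iint_{U\times U}\phi_f(s)\,\phi'_g(t)\,\Xi(s,t)\,ds\,dt. \tag{2.2}$$

*On the same event, for all continuous $f,g$ and all $\varepsilon>0$, there are weights for which (2.2) holds within $\varepsilon$, uniformly over all such $X,Y$.*

The null set does not depend on the law of $(X,Y)$, which may therefore be chosen after the paths have been seen.

Call a set $S$ of shifts *decisive* for $K$ if every pair $X,Y$ with values in $K$ and $\Xi=0$ on $S\times S$ is independent. This is a property of the paths. The converse implication, from independence to $\Xi=0$, always holds.

**Single-path independence test.** *Fix compact sets $K,S$, with interiors $K^\circ,S^\circ$.*

1. *If $|S^\circ|>|K|$, then $S$ is a.s. decisive for $K$.*
2. *If $S$ contains a translate of $K$, then $S$ is a.s. decisive for $K$.*
3. *If $|S|<|K^\circ|$, then a.s. $S$ is not decisive. In fact there are dependent $X,Y$, each uniform on $K$, such that $\operatorname{cov}[B(X+s),g(Y)]=0$ for all $s\in S$ and all bounded Borel $g$ on $K$.*

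*In particular, for $d=1$ and fixed $r,r'>0$, the interval $[0,r']$ is decisive for $[0,r]$ with probability one if $r'\ge r$, and with probability zero if $r'<r$.*

In the last case only the record on $[0,r+r']$ is used, so the critical duration is $2r$. We do not decide the case of equal volumes for general shapes.

For unbounded variables, replace $X,Y$ by $\kappa(X),\kappa(Y)$, where $\kappa(x)=x/\sqrt{1+|x|^2}$, and let $K$ be the closed unit ball. Parts 1 and 2 then characterize independence of $X,Y$ without moment assumptions. Likewise (2.2), applied to $f\circ\kappa^{-1}$ and $g\circ\kappa^{-1}$, reproduces $\operatorname{cov}[f(X),g(Y)]$ for all $f,g\in C_c^\infty(\mathbb R^d)$. By part 3, no bounded set of shifts works for all laws without such a compression.

### C. Brownian covariance seen from one record

The Brownian covariance $\mathcal B(X,Y)$ is the root mean square of $\operatorname{cov}[B(X),B'(Y)]$ over independent paths. Its counterpart for one record is $\mathcal Q(X,Y)=\|\Xi\|_{L^2(U\times U)}$. Passing from the ensemble to one record loses very little, even for the least favorable law.

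**Uniform detection bound.** *Let $|U|>|K|$. There are a nonrandom $A_1$ and an a.s. positive random $\gamma$ such that, a.s., all dependent $X,Y$ with values in $K$ satisfy*

$$\mathcal Q\ge\gamma\,\mathcal B\,\exp\!\big(-A_1[\log(e+1/\mathcal B)]^{1/(d+1)}\big). \tag{2.3}$$

## III. MATHEMATICAL ANALYSIS

The letters $C,c$ denote positive nonrandom constants. They may depend on $d$, $H$, the sets, and parameters already fixed, but never on the frequency band or the measure under study.

### A. Reduction to a stability estimate

The spectral representation of $B$ [18] gives a constant $c_0>0$ such that

$$\Big\langle\Big|\int B\,d\mu\Big|^2\Big\rangle=c_0\int|\hat\mu(\lambda)|^2\,|\lambda|^{-2\beta}\,d\lambda \tag{3.1}$$

for every complex measure of total mass zero with $\int|x|^H\,d|\mu|<\infty$.

We shall also use that a centered Gaussian vector $\xi$ in a separable Hilbert space satisfies

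$$\mathbf P\big(\|\xi\|^2>4t\,\langle\|\xi\|^2\rangle\big)\le\sqrt2\,e^{-t}. \tag{3.2}$$

Indeed, $\|\xi\|^2/\langle\|\xi\|^2\rangle$ is a convex combination of squared standard normal variables. By convexity, the exponential of one quarter of it has mean at most $\sqrt2$.

For a compactly supported measure or integrable function $\mu$, put

$$T\mu(s)=\int B(x+s)\,\mu(dx).$$

**Stability theorem.** *Let $|U|>|K|$. There are a nonrandom $A>0$ and an a.s. finite $\Gamma$ such that, a.s., every complex measure $\mu$ on $K$ satisfies*

$$\|w_A\hat\mu\|_2\le\Gamma\,\|T\mu\|_{L^2(U)}. \tag{3.3}$$

This is proved in Sections III B and III C.

**Proof of the two forgery theorems.** For $f\in\mathcal F_A$ and a real measure $\mu$ on $K$, Fourier inversion and (3.3) give

$$\Big|\int f\,d\mu\Big|\le\|f\|_A\,\|w_A\hat\mu\|_2\le\Gamma\|f\|_A\,\|T\mu\|_{L^2(U)}. \tag{3.4}$$

Hence $T\mu\mapsto\int f\,d\mu$ is a well-defined bounded functional on a subspace of $L^2(U)$. Let $\phi_f$ be its Riesz representative in the closure of that subspace. It is linear in $f$ and has norm at most $\Gamma\|f\|_A$. Taking for $\mu$ the point mass at $x$ gives (2.1).

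Equation (2.2) now follows from Fubini's theorem. For continuous $f,g$, approximate them uniformly on $K$ by elements of $C_c^\infty$. This approximates the covariance uniformly over all laws on $K\times K$. ∎

### B. A single frequency band

Fix $0<\eta<1/2$ and set

$$I=[-\eta,\eta]^d,\qquad \tau=\eta^2/3,\qquad U\ominus I=\{s:s+I\subset U\}.$$

An *$R$-cube* is a set $Q=R(k+[0,1]^d)$ with $k\in\mathbb Z^d$. Let $Q_j$ be the concentric cube of side $(1+2j\eta)R$, and put

$$L=\max_{\lambda\in Q}|\lambda|\ge R,\qquad\Omega=Q\cup(-Q),\qquad\Omega^*=Q_2\cup(-Q_2).$$

We write $\operatorname{av}_Q$ for the mean over $Q$, and $e_\lambda(x)=e^{i\lambda\cdot x}$.

The next lemma is deterministic and is proved in Appendix C. It provides a short filter that isolates the band, and it counts the degrees of freedom of that band on $K$.

**Filter lemma.** *For all large $R$ and every $R$-cube $Q$, the following hold.*

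*(a) There is a real, even, continuous function $\Psi$, supported in $I$ and of integral zero, with*

$$\|\Psi\|_2\le CR^{d/2}L^\beta,\qquad|\hat\Psi(\lambda)|\ge\tfrac12L^{\beta-2}|\lambda|^2\ \text{ on }Q, \tag{3.5}$$

*such that $\sigma=c_0|\hat\Psi|^2|\lambda|^{-2\beta}$ satisfies*

$$\int\sigma\le CR^d,\qquad\int_{\mathbb R^d\setminus\Omega^*}\sigma\le CR^de^{-2\tau R},\qquad\operatorname{av}_Q\log\sigma\ge-C. \tag{3.6}$$

*(b) There is an orthogonal projection $\Pi$ in real $L^2(K)$, of rank at most $2(1+8\eta)^d\,|K+2I|\,(R/2\pi)^d$, whose complexification satisfies*

$$\|(1-\Pi)e_\lambda\|_{L^2(K)}\le Ce^{-\tau R}\qquad\text{for all }\lambda\in\Omega^*. \tag{3.7}$$

By (3.1), $Z=\Psi*B$ is a stationary Gaussian field with spectral density $\sigma$. We now come to the probabilistic core of the argument.

**Band lemma.** *Let $|U|>|K|$. There are $\delta,c_1>0$ such that, for all large $R$ and each $R$-cube $Q$, the following holds with probability at least $1-e^{-c_1R^{d+1}}$. Every real $\nu\in L^2(K)$ with*

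$$\|\nu\|_2\le1,\qquad\operatorname{av}_Q\log|\hat\nu|\ge-\delta R \tag{3.8}$$

*satisfies $\|T\nu\|_{L^2(U)}\ge L^{-\beta}e^{-R}$.*

**Proof.** As $\eta\to0$ we have $|K+2I|\to|K|$ and $|U\ominus2I|\to|U|$. Fix $\eta$ and $\vartheta\in(0,1)$ such that

$$(1+8\eta)^d\,|K+2I|\le(1-\vartheta)\,|U\ominus2I|.$$

Put $\delta=\vartheta\tau/2$ and $\epsilon=e^{-\tau R}$. Let $\mathscr V$ be the nonrandom class (3.8), which we may assume nonempty.

*Sampling.* Let $s_1,\dots,s_m$ be the points of the lattice $(\pi/R)\mathbb Z\times(2\pi/R)\mathbb Z^{d-1}$ that lie in $U\ominus I$. For large $R$ their centered cells cover $U\ominus2I$. Therefore

$$2\,|U\ominus2I|\,(R/2\pi)^d\le m\le CR^d,\qquad\operatorname{rank}\Pi\le(1-\vartheta)m. \tag{3.9}$$

The cubes $Q$ and $-Q$ have first indices $k_1$ and $-k_1-1$, which have opposite parity. So $\Omega$ is, up to a null set, a fundamental domain of the dual lattice $2R\mathbb Z\times R\mathbb Z^{d-1}$. The functions $\lambda\mapsto e^{i\lambda\cdot s_j}$ are thus orthogonal in $L^2(\Omega)$.

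Define a random operator $G:L^2(K)\to\mathbb R^m$ by

$$(G\nu)_j=\int Z(x+s_j)\,\nu(x)\,dx=(\Psi*T\nu)(s_j).$$

Since $s_j+I\subset U$, Eq. (3.5) gives

$$|G\nu|\le CR^dL^\beta\,\|T\nu\|_{L^2(U)}. \tag{3.10}$$

*Upper bounds.* By (3.6) and (3.7), the Hilbert–Schmidt norms satisfy

$$\langle\|G\|_{\rm HS}^2\rangle=m|K|\int\sigma\le CR^{2d},$$

$$\langle\|G(1-\Pi)\|_{\rm HS}^2\rangle=m\int\sigma(\lambda)\,\|(1-\Pi)e_\lambda\|^2\,d\lambda\le CR^{2d}\epsilon^2.$$

Apply (3.2) with $t=R^{d+1}$. For large $R$, outside an event of probability $3e^{-R^{d+1}}$,

$$\|G\|\le R^{3d},\qquad\|G(1-\Pi)\|\le R^{3d}\epsilon. \tag{3.11}$$

*One fixed function.* For $\nu\in\mathscr V$, the vector $G\nu$ is centered Gaussian with covariance matrix

$$\Sigma_{jk}=\int e^{i\lambda\cdot(s_j-s_k)}\,\sigma\,|\hat\nu|^2\,d\lambda.$$

Let $v^1,\dots,v^m$ be an orthonormal eigenbasis of $\Sigma$, and put

$$p_k(\lambda)=|\Omega|^{-1}\Big|\sum_jv^k_j\,e^{i\lambda\cdot s_j}\Big|^2.$$

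Each $p_k$ is a probability density on $\Omega$, and $\sum_kp_k=m/|\Omega|$. By Jensen's inequality and $|\Omega|\ge1$, the $k$th eigenvalue is at least

$$|\Omega|\int_\Omega p_k\,\sigma|\hat\nu|^2\ge\exp\int_\Omega p_k\log(\sigma|\hat\nu|^2).$$

Multiply over $k$ and use that $\sigma|\hat\nu|^2$ is even. With (3.6) and (3.8), this gives $\det\Sigma\ge e^{-m(C+2\delta R)}$. Bounding the Gaussian density by its maximum, we obtain

$$\mathbf P\big(|G\nu|\le4R^{3d}\epsilon\big)\le\big(CR^{3d}\epsilon\,e^{\delta R}\big)^m. \tag{3.12}$$

*All functions at once.* Take a maximal $\epsilon$-separated subset of $\Pi\mathscr V$, and choose one preimage in $\mathscr V$ for each of its points. By (3.9) and a comparison of volumes, the resulting nonrandom set $\mathscr N$ has at most $(3/\epsilon)^{(1-\vartheta)m}$ elements. The probability that the event in (3.12) occurs for some member of $\mathscr N$ is therefore at most

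$$\big(CR^{3d}e^{-(\vartheta\tau-\delta)R}\big)^m\le e^{-cR^{d+1}}.$$

Suppose that it occurs for none of them and that (3.11) holds. Given $\nu\in\mathscr V$, pick $\nu_0\in\mathscr N$ with $\|\Pi(\nu-\nu_0)\|\le\epsilon$. Then

$$|G(\nu-\nu_0)|\le\|G\|\,\epsilon+2\|G(1-\Pi)\|\le3R^{3d}\epsilon,$$

so $|G\nu|\ge R^{3d}\epsilon$. The conclusion follows from (3.10) and $\tau<1$. ∎

### C. From bands to all frequencies

Condition (3.8) may fail at any given scale. However, if $\hat\nu$ is appreciable at one frequency, the condition holds around that frequency at all but boundedly many dyadic scales.

**Scale lemma.** *Given $K$ and $\alpha,\delta>0$, there is an integer $J$ with the following property. Let $\nu\in L^2(K)$ satisfy $\|\nu\|_2\le1$ and $|\hat\nu(\lambda_0)|\ge\alpha$. Among any $J$ distinct values $R\in\{1,2,4,\dots\}$, there is one for which every $R$-cube containing $\lambda_0$ satisfies (3.8).*

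**Proof.** Put $b=1+|K|^{1/2}$, $\varrho=\max_K|x|$, and $\Phi(v)=\log(b/|\hat\nu(\lambda_0+v)|)\ge0$. For a unit vector $\omega$, the entire function $F(z)=\hat\nu(\lambda_0+z\omega)/b$ obeys

$$|F(z)|\le e^{\varrho|\operatorname{Im}z|},\qquad|F'(z)|\le\varrho\,e^{\varrho|\operatorname{Im}z|}.$$

Hence $|F(iy)|\ge\alpha/2b$ for some $y\in(0,1]$ depending only on $K$ and $\alpha$. The function $e^{i\varrho z}F(z)$ is bounded in the upper half-plane, so the Poisson inequality for its logarithm [15] gives

$$\log|F(iy)|-\varrho y\le-\frac1\pi\int_{\mathbb R}\frac{y\,\Phi(t\omega)}{y^2+t^2}\,dt.$$

Thus $\int\Phi(t\omega)(1+t^2)^{-1}dt\le C$. Integrating over $\omega$ yields $\int\Phi(v)(1+|v|)^{-d-1}dv\le C$, and consequently

$$\sum_{R=1,2,4,\dots}R^{-d-1}\int_{|v|\le R\sqrt d}\Phi(v)\,dv\le C.$$

If $J>C/\delta$, one of any $J$ terms is at most $\delta$. This suffices, since $\log|\hat\nu(\lambda_0+v)|\ge-\Phi(v)$. ∎

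**Stability theorem (local version).** *Let $|U|>|K|$ and $M>0$. There are a nonrandom $A>0$ and an a.s. finite $\Gamma_0$ such that, a.s.,*

$$w_A(\lambda_0)\,|\hat\nu(\lambda_0)|\le\Gamma_0\,\|T\nu\|_{L^2(U)} \tag{3.13}$$

*for all $\lambda_0\in\mathbb R^d$ and all complex $\nu\in L^2(K)$ with $\|\nu\|_2\le M|\hat\nu(\lambda_0)|$.*

**Proof.** At most $2^de^{c_1R^{d+1}/2}$ of the $R$-cubes satisfy

$$\log L\le c_1R^{d+1}/(2d). \tag{3.14}$$

By the Borel–Cantelli lemma, there is an a.s. finite $R_*$ such that the conclusion of the band lemma holds for all these cubes whenever $R\ge R_*$ is a power of two.

Normalize a nonzero $\nu$ by $|\hat\nu(\lambda_0)|=1/M$. Passing to the real or imaginary part increases neither $\|\nu\|_2$ nor $\|T\nu\|_{L^2(U)}$. We may therefore assume that $\nu$ is real, $\|\nu\|_2\le1$, and $|\hat\nu(\lambda_0)|\ge1/(2M)$.

Let $C_1$ be a large constant. The scale lemma provides a power of two with

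$$R_*+C_1\ell(\lambda_0)\le R\le2^J\,[R_*+C_1\ell(\lambda_0)]$$

and an $R$-cube containing $\lambda_0$ that satisfies (3.8). For this cube $L\le(1+|\lambda_0|)(1+R\sqrt d)$, so $\log L\le(R/C_1)^{d+1}+R\sqrt d$. Since $R\ge C_1$, a sufficiently large nonrandom $C_1$ guarantees (3.14). Therefore

$$\|T\nu\|_{L^2(U)}\ge L^{-\beta}e^{-R}\ge c\,(1+|\lambda_0|)^{-\beta}e^{-2R}\ge c\,e^{-2^{J+1}R_*}\,w_A(\lambda_0),$$

with $A=2^{J+1}C_1$. ∎

**Proof of the stability theorem.** Choose $\eta$ with $|K+I|<|U\ominus I|$, and a real even $\chi\in C_c^\infty$ supported in $I$ with $\int\chi=1$. Put

$$\rho(\lambda)=(1+|\lambda|)^{\beta+1+d},\qquad M=\|\rho\hat\chi\|_2.$$

Take $A,\Gamma_0$ from the local version for the pair $(K+I,\,U\ominus I)$ and this $M$. Since

$$\ell(\lambda_0)\le\ell(\lambda)+[\log(1+|\lambda-\lambda_0|)]^{1/(d+1)},$$

we have

$$w_A(\lambda)\le C(1+|\lambda-\lambda_0|)^{\beta+1}\,w_A(\lambda_0). \tag{3.15}$$

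Fix a measure $\mu$ on $K$ and a frequency $\lambda$. The function $|\hat\mu(\cdot)|/\rho(\cdot-\lambda)$ is continuous and vanishes at infinity, so it attains its maximum at some $\lambda_0$. Because $\rho$ is submultiplicative,

$$|\hat\mu(\lambda)|\le\frac{|\hat\mu(\lambda_0)|}{\rho(\lambda-\lambda_0)},\qquad|\hat\mu(\zeta)|\le|\hat\mu(\lambda_0)|\,\rho(\zeta-\lambda_0)\ \text{ for all }\zeta. \tag{3.16}$$

The function $\nu=\mu*(\chi e_{\lambda_0})$ is supported in $K+I$ and has $\hat\nu(\lambda_0)=\hat\mu(\lambda_0)$. By (3.16), $\|\nu\|_2\le M|\hat\nu(\lambda_0)|$.

Put $u=\mathbf 1_UT\mu$. For $s\in U\ominus I$ we have $T\nu(s)=\int u(s+y)\chi(y)e^{i\lambda_0\cdot y}dy$. Hence (3.13) and Plancherel's theorem give

$$w_A(\lambda_0)^2|\hat\mu(\lambda_0)|^2\le\Gamma_0^2\int|\hat u(-\zeta)|^2\,|\hat\chi(\zeta-\lambda_0)|^2\,d\zeta.$$

Combining this with (3.15), (3.16), and the rapid decay of $\hat\chi$, we find

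$$\begin{aligned}w_A(\lambda)^2|\hat\mu(\lambda)|^2&\le C\Gamma_0^2\int\frac{|\hat u(-\zeta)|^2\,d\zeta}{(1+|\lambda-\lambda_0|)^{2d}(1+|\zeta-\lambda_0|)^{2d}}\\&\le C\Gamma_0^2\int\frac{|\hat u(-\zeta)|^2\,d\zeta}{(1+|\lambda-\zeta|)^{2d}}.\end{aligned}$$

The last expression no longer involves $\lambda_0$. Integration over $\lambda$ proves (3.3). ∎

### D. The independence test and its threshold

For a shift $t$, define a measure of mass zero on $K$ by

$$\mu_t(E)=\operatorname{cov}[\mathbf 1_E(X),B'(Y+t)],\qquad\text{so that}\qquad T\mu_t(s)=\Xi(s,t). \tag{3.17}$$

Suppose that $\mu\mapsto T\mu|_S$ and $\mu\mapsto T'\mu|_S$ are both injective on real measures of mass zero on $K$. If $\Xi=0$ on $S\times S$, then $\mu_t=0$ for all $t\in S$. For each Borel set $E$, the measure $E'\mapsto\operatorname{cov}[\mathbf 1_E(X),\mathbf 1_{E'}(Y)]$ is then annihilated by $T'$ on $S$, so it vanishes. This means that $X,Y$ are independent.

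Since $B'$ has the law of $B$, parts 1 and 2 only require the a.s. injectivity of $\mu\mapsto T\mu|_S$ on these measures.

**Proof of part 1.** Apply (3.3) with $U=S^\circ$. ∎

**Proof of part 2.** The field $B(\cdot+s_0)-B(s_0)$ has the law of $B$, and measures of mass zero annihilate constants. We may therefore take $S=K$.

Let $\mathscr E$ be the set of continuous functions $b$ for which some nonzero real measure of mass zero on $K$ annihilates all $b(\cdot+s)$, $s\in K$. By the Hahn–Banach theorem, $b\notin\mathscr E$ exactly when these translates and the constants span a dense subspace of $C(K)$. This is a countable intersection of open conditions, so $\mathscr E$ is Borel. We must show that $\mathbf P(B\in\mathscr E)=0$.

Choose a real $h\in C_c^\infty$ equal to $e^{|x|^2/2}-1$ on $(K+K)\cup\{0\}$. Let $\mathfrak g$ be the standard Gaussian measure on $\mathbb R^d$, and put $\mathcal L\mu(z)=\int e^{z\cdot x}\mu(dx)$. For measures $\mu,\nu$ of mass zero on $K$,

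$$\iint h(x+y)\,\mu(dx)\,\nu(dy)=\int\mathcal L\mu\;\mathcal L\nu\;d\mathfrak g. \tag{3.18}$$

Fix $b$. For each real $\alpha$ with $b+\alpha h\in\mathscr E$, choose a corresponding nonzero measure $\nu_\alpha$. Let $\alpha\ne\alpha'$ be two such values. Both kernels $(b+\alpha h)(x+y)$ and $(b+\alpha'h)(x+y)$ integrate to zero against $\nu_\alpha\otimes\nu_{\alpha'}$. Subtracting and using (3.18), we see that $\mathcal L\nu_\alpha$ and $\mathcal L\nu_{\alpha'}$ are orthogonal in $L^2(\mathfrak g)$. These functions are nonzero and the space is separable. Hence only countably many $\alpha$ satisfy $b+\alpha h\in\mathscr E$.

By Fubini's theorem, $\mathbf P(B+\alpha h\in\mathscr E)=0$ for almost every $\alpha$. Since $h(0)=0$ and $|\lambda|^\beta\hat h\in L^2$, Eq. (3.1) shows that $h$ lies in the Cameron–Martin space of $B$. By the Cameron–Martin theorem [19], $B+\alpha h$ and $B$ have equivalent laws. Thus $\mathbf P(B\in\mathscr E)=0$. ∎

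**Proof of part 3.** We use the exact forgery with the roles of positions and shifts exchanged. Choose an open set $U$ and an open ball $D$, with disjoint closures contained in $K^\circ$, such that $|U|>|S|$. Choose $\eta$ so small that $|S+I|<|U|$ and $(\overline U\cup\overline D)+I\subset K$.

Take a nonzero real $\mu_0\in C_c^\infty(D)$. The function $T\mu_0$ is smooth, so it agrees on $S+I$ with an element of $C_c^\infty$. The exact forgery theorem for the pair $(S+I,U)$ holds for all such functions simultaneously. It therefore gives, a.s., a weight $\phi\in L^2(U)$ with $T\phi=T\mu_0$ on $S+I$. Moreover $\mu_0-\phi\ne0$, because the supports are disjoint.

Convolve $\mu_0-\phi$ with a nonzero real smooth function of integral zero supported in $I$. The result $\mu$ is smooth, is supported in $K$, has integral zero, and satisfies $T\mu=0$ on $S$. It is nonzero because its Fourier transform is a product of two nonzero entire functions.

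For small $\varepsilon>0$, the function $|K|^{-2}+\varepsilon\mu(x)\mu(y)$ is a probability density on $K\times K$. It has uniform marginals and is not their product. Under this law,

$$\operatorname{cov}[B(X+s),g(Y)]=\varepsilon\,T\mu(s)\int g\,\mu=0\qquad\text{for all }s\in S.\qquad∎$$

The function $\mu$ is orthogonal to every $B(\cdot+s)$ with $s\in S$, so superpositions of these shifts cannot even approximate it on $K$. The volume threshold is thus sharp for the forgery theorems as well.

### E. The uniform detection bound

Put $v(\lambda)=|\lambda|^{-\beta}e^{-A\ell(\lambda)}$. Let $\mu$ be a complex measure of mass zero on $K$, and let $\chi\in C_c^\infty$ equal one on $K$. For $|\lambda|\le1$, apply the first inequality of (3.4), which is valid for complex arguments, to $(e_{-\lambda}-1)\chi$. This gives $|\hat\mu(\lambda)|\le C|\lambda|\,\|w_A\hat\mu\|_2$. Now $|\lambda|^{2-2\beta}$ is integrable near zero, and $v\le Cw_A$ for $|\lambda|\ge1$. Hence

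$$\|v\hat\mu\|_2\le C\Gamma\,\|T\mu\|_{L^2(U)}. \tag{3.19}$$

Let $\theta$ be the joint law of $(X,Y)$ minus the product of its marginals. Apply (3.19) to the measures (3.17) and integrate its square over $t\in U$. For fixed $\lambda$, the function $t\mapsto\hat\mu_t(\lambda)$ is the image under $T'$ of a measure of mass zero on $K$, whose Fourier transform is $\hat\theta(\lambda,\cdot)$. A second application of (3.19) gives

$$\iint v(\lambda)^2\,v(\lambda')^2\,|\hat\theta(\lambda,\lambda')|^2\,d\lambda\,d\lambda'\le C(\Gamma\Gamma')^2\,\mathcal Q^2.$$

In the same way, two applications of (3.1) give the known formula [3]

$$\mathcal B^2=c_0^2\iint|\hat\theta(\lambda,\lambda')|^2\,|\lambda|^{-2\beta}|\lambda'|^{-2\beta}\,d\lambda\,d\lambda'.$$

Since $\theta$ has zero marginals, $|\hat\theta|\le C\min(1,|\lambda|,|\lambda'|)$. The region $\max(|\lambda|,|\lambda'|)>r$ thus contributes at most $Cr^{-2H}$, and for every $r>0$,

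$$\mathcal B^2\le C(\Gamma\Gamma')^2e^{4A\ell(r)}\mathcal Q^2+Cr^{-2H}.$$

For dependent variables $\mathcal B>0$, and we choose $r$ so that the last term equals $\mathcal B^2/2$. Then $\ell(r)\le C\ell(1/\mathcal B)$, which proves (2.3). ∎

## APPENDIX A: OPTIMALITY OF THE REGULARITY

We find frequency bands in which the path is abnormally quiet. Choose $x_0$ and $\eta$ with $x_0+I\subset K$. Apply the filter lemma, with the compact set $K_0=\overline U+x_0$ in part (b). Norms of fields are taken in $L^2(K_0)$.

Using the spectral representation of $B$, split $Z=Z^{\rm in}+Z^{\rm out}$ according to whether the frequency lies in $\Omega^*$. Fields $Z^{\rm in}$ associated with disjoint sets $\Omega^*$ are independent.

The Gaussian vector $\Pi Z^{\rm in}$ has at most $CR^d$ independent principal components, each of variance at most $CR^d$. Requiring each of them to have modulus at most $cR^{-d/2}e^{-\tau R}$, we obtain for large $R$

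$$\mathbf P\big(\|\Pi Z^{\rm in}\|\le e^{-\tau R}\big)\ge\big(cR^{-d}e^{-\tau R}\big)^{CR^d}\ge e^{-C_2R^{d+1}}. \tag{A.1}$$

By (3.6) and (3.7), the remainder has mean square at most $CR^de^{-2\tau R}$. Thus (3.2) gives

$$\mathbf P\big(\|Z-\Pi Z^{\rm in}\|>R^{3d}e^{-\tau R}\big)\le\sqrt2\,e^{-R^{d+2}}. \tag{A.2}$$

Consider the $R$-cubes with indices $k=(3j,0,\dots,0)$, where $1\le j\le\lceil e^{2C_2R^{d+1}}\rceil$. Their sets $\Omega^*$ are disjoint, and they all satisfy $\ell(L)\le C_3R$. By the Borel–Cantelli lemma, a.s. for all large integers $R$, the event in (A.1) occurs for at least one of them and the event in (A.2) for none.

For such a cube put $\mu_R=\Psi(\cdot-x_0)$, so that $T\mu_R=Z(\cdot+x_0)$. We have $|\lambda|\ge L/2$ on at least half of $Q$. Together with (3.5), this gives

$$\|T\mu_R\|_{L^2(U)}\le2R^{3d}e^{-\tau R},\qquad\|w_a\hat\mu_R\|_2\ge c\,e^{-a\ell(L)}\ge c\,e^{-aC_3R}.$$

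Take $a=\tau/(3C_3)$. On $\mathcal F_a$, the functional $f\mapsto e^{\tau R/2}\int f\,d\mu_R$ has norm $(2\pi)^{-d}e^{\tau R/2}\|w_a\hat\mu_R\|_2$, which tends to infinity. By the Banach–Steinhaus theorem, these functionals are unbounded at some $f\in\mathcal F_a$. If this $f$ satisfied (2.1), we would have

$$\int f\,d\mu_R=\int_U\phi\;T\mu_R=o(e^{-\tau R/2}),$$

a contradiction. ∎

## APPENDIX B: A FIXED PAIR OF UNBOUNDED VARIABLES

When the law is fixed in advance, the original statements of Ref. [1] follow from an elementary conditioning argument, with neither shifts nor compression.

**Fixed-law forgery.** *Let $B,B'$ be independent, and let $X,Y$ be $\mathbb R^d$-valued with $\langle|X|^H\rangle$, $\langle|Y|^H\rangle$, and $\langle|X|^H|Y|^H\rangle$ finite. If $X,Y$ are dependent, then $\operatorname{cov}[B(X),B'(Y)]$ has an everywhere positive density. In all cases, (1.1) has positive probability for all bounded Borel $f,g$ and all $\varepsilon>0$.*

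For standard Brownian motion, this replaces the growth function in Appendix A of Ref. [1], which must dominate $\sqrt{t\log\log t}$, by $\sqrt t$.

**Proof.** Since $\langle|B(x)|\rangle=c|x|^H$, Fubini's theorem shows that a.s. $\mu(E)=\operatorname{cov}[\mathbf 1_E(X),B'(Y)]$ is a finite measure of mass zero with $\int|x|^Hd|\mu|<\infty$. It also shows that the stochastic covariance equals $\int B\,d\mu$. By (3.1), conditionally on $B'$ this is a centered Gaussian variable, nondegenerate whenever $\mu\ne0$.

If $X,Y$ are dependent, choose $E$ such that the measure $E'\mapsto\operatorname{cov}[\mathbf 1_E(X),\mathbf 1_{E'}(Y)]$ is nonzero. By (3.1), $\mu(E)$ is a nondegenerate Gaussian variable, so $\mu\ne0$ a.s. The stochastic covariance is thus a mixture of nondegenerate Gaussian laws. If $X,Y$ are independent, both covariances in (1.1) vanish. ∎

## APPENDIX C: PROOF OF THE FILTER LEMMA

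**Construction.** Let $n$ be the largest even integer not exceeding $\eta^2R/e$. Consider the probability density

$$q(\lambda)=\prod_{i=1}^dc_n\left(\frac{\sin(\eta\lambda_i/n)}{\eta\lambda_i/n}\right)^n.$$

Its inverse Fourier transform is a product of B-splines supported in $I$. Each $n$th power exceeds $1/2$ on $[-1,1]$, so $c_n\le1$. Hence $q(\lambda)\le e^{-n}(\eta R/|\lambda|_\infty)^n$. Integrating and using $1/e>1/3$, we find for large $R$

$$\int_{|\lambda|_\infty\ge t}q\le e^{-\tau R}(\eta R/t)^{d+3}\qquad\text{for all }t\ge\eta R.$$

Define $\psi_j$ by $\hat\psi_j=\mathbf 1_{Q_j}*q$. Then $\psi_j$ is supported in $I$, $0\le\hat\psi_j\le1$, and

$$\begin{aligned}\hat\psi_j(\lambda)&\ge1-e^{-\tau R}&&\text{for }\lambda\in Q_{j-1},\\ \hat\psi_j(\lambda)&\le e^{-\tau R}\big[\eta R/\operatorname{dist}_\infty(\lambda,Q_j)\big]^{d+3}&&\text{for }\lambda\notin Q_{j+1}.\end{aligned} \tag{C.1}$$

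**Proof of (a).** Set $\Psi=L^{\beta-2}\Delta(\psi_1+\overline{\psi_1})$. Then

$$\hat\Psi(\lambda)=-L^{\beta-2}|\lambda|^2\,[\hat\psi_1(\lambda)+\hat\psi_1(-\lambda)],$$

$$\sigma(\lambda)=c_0\,(|\lambda|/L)^{4-2\beta}\,[\hat\psi_1(\lambda)+\hat\psi_1(-\lambda)]^2.$$

So $\Psi$ is real, even, continuous, and of integral zero. The lower bound in (3.5) follows from (C.1).

Let $\lambda_Q$ be the center of $Q$, so that $L/2\le|\lambda_Q|\le L$. Put $D(\lambda)=1+|\lambda-\lambda_Q|/R$. By (C.1), $\hat\psi_1\le CD^{-d-3}$ everywhere, with an extra factor $e^{-\tau R}$ outside $Q_2$. The three upper bounds in (3.5) and (3.6) therefore follow from

$$\int(|\lambda|/L)^p\,D(\lambda)^{-2d-6}\,d\lambda\le CR^d,\qquad p\in\{4,\,4-2\beta\}\subset(-d,4].$$

To check this, note that the ball $|\lambda|\le|\lambda_Q|/2$ contributes at most $CL^d(R/L)^{2d+6}\le CR^d$. Outside this ball, $1/4\le|\lambda|/L\le D$, so the integrand is at most $CD^{-2d-2}$.

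For the last bound in (3.6), it suffices that $\operatorname{av}_Q\log(|\lambda|/L)$ be bounded uniformly in $Q$. If $|\lambda_Q|\ge R\sqrt d$, then $1/4\le|\lambda|/L\le1$ on $Q$. After rescaling by $R$ only finitely many other cubes remain, and $\log|\lambda|$ is integrable on each. ∎

**Proof of (b).** Put $h=2\pi/[(1+8\eta)R]$. Poisson summation gives

$$h^d\sum_{y\in h\mathbb Z^d}e^{i\lambda\cdot y}\,\psi_3(x-y)=\sum_{k\in\mathbb Z^d}\hat\psi_3(\lambda+2\pi k/h)\,e^{i(\lambda+2\pi k/h)\cdot x}.$$

For $\lambda\in Q_2$ and $k\ne0$,

$$\operatorname{dist}_\infty(\lambda+2\pi k/h,\,Q_3)\ge\big[(1+8\eta)|k|_\infty-1-5\eta\big]R\ge3\eta R\,|k|_\infty.$$

By (C.1), the sum therefore differs from $e^{i\lambda\cdot x}$ by at most $Ce^{-\tau R}$, uniformly in $x$.

For $x\in K$, only the points $y\in K+I$ contribute. When $h\le2\eta$, their centered cells lie in $K+2I$, so there are at most $|K+2I|\,h^{-d}$ of them. Let $\Pi$ project onto the span of the real and imaginary parts of the corresponding functions $\psi_3(\cdot-y)$. Its rank obeys the stated bound. Equation (3.7) holds for $\lambda\in Q_2$ by the above approximation, and for $\lambda\in-Q_2$ by complex conjugation. ∎
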